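\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\he}{d_{\mathrm{He}}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Drift estimation without time stamps for a randomly sampled Regression Model with Long Memory Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we find the minimax rate for the drift of a linear regression with fractional Brownian increments as noise, when the random sampling times are not recorded. Under Poisson renewal sampling the rate has three regimes, separated at $H=1/2$ and $H=2/3$, and equals $N^{-5/6}(\log N)^{-1/4}$ at the second transition. It is always slower than the rate $N^{-1}$ of least squares with known times. Under jittered sampling and long memory the comparison is reversed: an estimator that never sees the times attains the optimal rate $N^{-H-1/2}$.
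\end{abstract}
\textbf{Key words}: fractional Brownian motion, long memory, unobserved random times, minimax rate, cusp, regression model.

\section{Introduction}
Measurements taken at irregular instants often arrive in the right order but without the instants themselves. A converter with an imperfect clock does not know its own timing errors \cite{WG}, and a moving sensor may not know where its readings were taken \cite{Kumar}. We study the effect of this loss in the model
\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+B^H_{\tau_i}-B^H_{\tau_{i-1}},\qquad i=1,\dots,n,
\end{equation}
introduced by Araya, Bahamonde, Ferm\'in, Roa and Torres \cite{source}. Here $B^H$ is a fractional Brownian motion, and the $\tau_i$ are jittered or renewal times covering the unit interval with mean spacing $1/N$.

Strong consistency of the least squares estimator of $a$ was proved in \cite{source} and developed in \cite{ren,jit}. Roa et al.\ \cite{RTT} obtained its limit law for $H=1/2$. Bertin et al.\ \cite{BTV} treated any continuous noise. For (\ref{model}) their result says that $N$ times the error has a Gaussian limit with variance $9/(2H+2)$. In all these works the estimator is computed from the pairs $(\tau_i,Y_{\tau_i})$.

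However, the jitter is introduced in \cite{source} as a measurement error, and such errors are not observed. How well can $a$ be estimated from the list $(Y_{\tau_1},\dots,Y_{\tau_n})$ alone? We prove that the minimax rate is
\begin{equation}\label{rateJ}
r_N=N^{-\max(1,\,H+1/2)}
\end{equation}
for jittered sampling, and
\begin{equation}\label{rateR}
r_N=\begin{cases}
N^{-(2-H)/(3-2H)}, & 0<H\le 1/2,\\
N^{-(1+H)/2}, & 1/2<H<2/3,\\
N^{-5/6}(\log N)^{-1/4}, & H=2/3,\\
N^{-H(4-H)/(2+H)}, & 2/3<H<1,
\end{cases}
\end{equation}
for renewal sampling. In the latter case, putting $i/N$ in place of $\tau_i$ in least squares gives only $N^{-1/2}$. This is also the order obtained by Kumar \cite{Kumar} for a bandlimited signal observed at unknown renewal times, under independent noise of fixed variance.

The form of (\ref{rateR}) has a simple explanation. Since the record ends at time $1$, the last $m$ times are known up to an error of order $\sqrt m/N$. This error has to be balanced against the precision with which a location can be estimated from $m$ noise terms. For $H\le 1/2$ it is enough to average. For $H>1/2$ the random gaps make the noise a Gaussian scale mixture, and a nonlinear score can cancel its long memory. This is not possible for stationary Gaussian noise, where Beran \cite{Beran} showed that M-estimators of location are asymptotically equivalent to the mean. Moreover, the short gaps give the noise density a cusp of order $1/H-1$, whose Fisher information is infinite from $H=2/3$ on.

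Several ingredients have precedents. Transforming the observations by a score before tracking a slow random walk is an idea of Goggin \cite{Goggin}, recently quantified by Banerjee and Gurvich \cite{BG} for independent noise. Locating a cusp from independent data goes back to Prakasa Rao \cite{PR}; see also \cite{IH}, and \cite{CDKL} for Gaussian observations with unknown variances. Cancelling Hermite coefficients rests on the notion of Hermite rank \cite{Taqqu}. In (\ref{model}) the same hidden gaps determine the trend, the variances and all the correlations, so the bounds for independent noise do not apply. The main new step is Lemma \ref{key}, which controls the effect of a shift on this dependent mixture.

Section \ref{pre} describes the sampling schemes and a pilot estimator. Section \ref{main} contains the upper and lower bounds, and Section \ref{num} compares the rates. The Gaussian estimates and the proof of Lemma \ref{key} are given in two appendices.

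\section{Preliminaries}\label{pre}
Let $B^H$ be a standard fractional Brownian motion with $H\in(0,1)$, independent of the times, and let $\tau_0=0$. The values of $H$ and $N$ are known. We call $(Y_{\tau_1},\dots,Y_{\tau_n})$ the \emph{record}, denote its law by $\PP_a$, and put
\[
\theta=aN^H,\qquad b=\theta/N=aN^{H-1}.
\]
In both schemes we use self-similarity to rescale the mean gap to one. The rescaled process $B$ is again a standard fractional Brownian motion.

\begin{enumerate}
\item \textbf{Jittered sampling}. Here $n=N$ and $\tau_i=(i+V_i)/N$, with $V_i$ independent and uniform on $[-1/2,1/2]$. Then
\begin{equation}\label{UJ}
U_i:=N^HY_{\tau_i}=\theta i/N+bV_i+X_i,\qquad X_i=B(N\tau_i)-B(N\tau_{i-1}).
\end{equation}
The gaps $G_i=N(\tau_i-\tau_{i-1})$ have the triangular density on $[0,2]$ for $i\ge2$, and $G_1\ge1/2$. The sum of the $X_i$ telescopes, so the pilot estimator
\begin{equation}\label{pilotJ}
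\tilde\theta=\frac{2}{N+1}\sum_{i=1}^NU_i\quad\text{satisfies}\quad \tilde\theta-\theta=O_P(N^{H-1}).
\end{equation}

\item \textbf{Renewal process}. Here the gaps are independent exponential variables with parameter $N$, and $n$ is the number of times in $[0,1]$. We read the record backwards. The points $S_j=N(1-\tau_{n+1-j})$ form a unit Poisson process on $[0,N]$, which we extend to $[0,\infty)$ with $S_0=0$. Taking $B(s)=N^H(B^H_1-B^H_{1-s/N})$, also extended beyond $N$, we get
\begin{equation}\label{UR}
U_j:=N^HY_{\tau_{n+1-j}}=b(N-S_j)+B(S_{j+1}\wedge N)-B(S_j),\qquad 1\le j\le n.
\end{equation}
Set
\[
G_j=S_{j+1}-S_j,\quad X_j=B(S_{j+1})-B(S_j),\quad W_j=S_j-j,\quad w_j=1-j/N,
\]
and write $G$ for a generic gap. Note that $W_j$ is a function of $G_0,\dots,G_{j-1}$. With $r_N$ as in (\ref{rateR}), define
\[
m=\lceil (Nr_N)^2\rceil,\qquad \delta=N^{H-1}\sqrt m\sim N^Hr_N.
\]
Then $m$ grows at least like a power of $N$, $m=o(N)$, and $m=O(N^{1-H})$ if $H\ge1/2$. In the four cases of (\ref{rateR}) we have, respectively,
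\begin{equation}\label{balance}
\delta m^{1-H}\to1,\qquad m\delta^2\to1,\qquad m\delta^2\log N\to1,\qquad m\delta^{2/H-1}\to1.
\end{equation}
Outside the event $\{S_{m+1}>N\}$, whose probability tends to zero,
\begin{equation}\label{window}
U_j=\theta w_j-bW_j+X_j,\qquad 1\le j\le m.
\end{equation}
Our estimators use only these $m$ values, and are set to $0$ if $n<m$. We may therefore assume (\ref{window}) when analysing them. Doob's inequality gives $\E\max_{j\le m}W_j^2\le4m$. Hence the pilot estimator
\begin{equation}\label{pilotR}
\tilde\theta=\frac{\sum_{j\le m}U_j}{\sum_{j\le m}w_j}\quad\text{satisfies}\quad \tilde\theta-\theta=O_P(m^{H-1}+\delta).
\end{equation}
\end{enumerate}

All $O_P$ bounds are uniform for $a$ in bounded sets. The constant $C$ may change from line to line, and depends only on $H$ and a bound for $|a|$.

We write $\tv$ for the total variation distance and $\he^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance between laws. Recall that $\tv\le\he$ and that $\he^2$ is subadditive over products. By joint convexity, $\tv$ and $\he^2$ are bounded by the expectations of the same quantities between conditional laws, given any common random variable. When using this bound we say that the variable is \emph{revealed}.

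\section{Main results}\label{main}
We first construct estimators with rate $r_N$, and then show that this rate cannot be improved. In both theorems $H\in(0,1)$, and $r_N$ is given by (\ref{rateJ}) or (\ref{rateR}) according to the scheme.

\begin{thm}\label{upper}
There is an estimator $\hat a_N$, computed from the record alone, such that for every $a_0>0$
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\sup_{|a|\le a_0}\PP_a\big(|\hat a_N-a|>Kr_N\big)=0.
\]
\end{thm}

\begin{proof}
We construct $\hat\theta$ with $\hat\theta-\theta=O_P(N^Hr_N)$ and take $\hat a_N=N^{-H}\hat\theta$. For $H\le1/2$ the pilot estimators suffice, by (\ref{pilotJ}), (\ref{balance}) and (\ref{pilotR}). Let $H>1/2$, and fix an integer $Q$ with $Q(2-2H)>1$. Given the times, the $X_j$ are jointly Gaussian with variances $G_j^{2H}$. We denote their conditional covariances by $\sigma_{jk}$ and their conditional correlations by $\rho_{jk}\ge0$. We will use (\ref{mehler})--(\ref{rho}) from Appendix \ref{A1}.

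\medskip\noindent\textbf{Jittered sampling case}\\
For real $\beta$, consider the linear functionals
\[
\ell_*^\beta(\psi)=\E\,\psi'(\beta V_2+X_2),\qquad
\ell_q^\beta(\psi)=\E\big[G_2^q\,\psi^{(q)}(\beta V_2+X_2)\big],\quad 0\le q<Q,
\]
on the span of the functions $\cos tx$ and $\sin tx$, $t>0$. The density of $G_2$ equals $g$ on $[0,1]$. Thus, as $t\to\infty$,
\[
|\ell_q^0(e^{\mathrm itx})|=t^q\,\E\big[G_2^qe^{-t^2G_2^{2H}/2}\big]\asymp t^{q(1-1/H)-2/H},\qquad |\ell_*^0(e^{\mathrm itx})|\asymp t^{1-2/H}.
\]
The exponents are distinct, so the $Q+1$ functionals are linearly independent at $\beta=0$. Fix a subspace of dimension $Q+1$ on which their matrix is invertible. The matrix is smooth in $\beta$. Hence, for $|\beta|$ at most some $\beta_0>0$, the subspace contains a unique $\psi_\beta$ with
\begin{equation}\label{kill}
\ell_*^\beta(\psi_\beta)=1,\qquad \ell_q^\beta(\psi_\beta)=0\quad(0\le q<Q),
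\end{equation}
and its coefficients are Lipschitz in $\beta$. Put $\tilde b=\tilde\theta/N$, and let $\hat\theta$ be a zero nearest to $\tilde\theta$ of
\[
F(\vartheta)=\frac1N\sum_{i=2}^N\psi_{\tilde b}(U_i-\vartheta i/N).
\]
If there is no zero, or if $|\tilde b|>\beta_0$, take $\hat\theta=\tilde\theta$.

Write $\xi_i=bV_i+X_i$ and $\gamma_{q,i}=\E[\psi_b^{(q)}(\xi_i)\mid V]$, a bounded function of $(V_{i-1},V_i)$. For $|i-k|\ge3$, (\ref{mehler}) and (\ref{cov}) give
\begin{align*}
\E[\psi_b(\xi_i)\psi_b(\xi_k)\mid V]&=\sum_{q=0}^{Q-1}\frac{\sigma_{ik}^q}{q!}\gamma_{q,i}\gamma_{q,k}+O\big(|i-k|^{-Q(2-2H)}\big),\\
\sigma_{ik}&=H(2H-1)G_iG_k|i-k|^{2H-2}+O\big(|i-k|^{2H-3}\big).
\end{align*}
The variables $G_i^q\gamma_{q,i}$ and $G_k^q\gamma_{q,k}$ are independent, and they are centered by (\ref{kill}). After taking expectations only the error terms remain, and these are summable in $|i-k|$. Since $\tilde b-b=O_P(N^{H-2})$, it follows that $F(\theta)=O_P(N^{-1/2})$.

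The variables $\psi_b'(\xi_i)$ have mean $1$ and covariances $O(|i-k|^{2H-2})$, so $F'(\theta)\to-1/2$ in probability. Also $|F''|\le C$. With probability tending to one, $F'\le-1/4$ on a neighborhood of $\theta$ of fixed radius, and $F$ has exactly one zero there, within $4|F(\theta)|$ of $\theta$. By (\ref{pilotJ}) this zero is $\hat\theta$. Thus $\hat\theta-\theta=O_P(N^{-1/2})$.

\medskip\noindent\textbf{Renewal sampling case, $1/2<H\le2/3$}\\
Let $\Lambda=2$ if $H<2/3$, and $\Lambda=m^{1/20}$ if $H=2/3$. With $Z$ standard normal, define
\[
\chi(x)=\int_1^\Lambda t^{-1/2}\sin(tx)\,dt,\qquad
\gamma(g)=\E\,\chi'(g^HZ)=\int_1^\Lambda t^{1/2}e^{-t^2g^{2H}/2}\,dt,
\]
\[
\lambda=\E[G\gamma(G)],\qquad \psi(x)=\chi(x)-\lambda x,\qquad J=\E\,\psi'(X_1)=\E\gamma(G)-\lambda.
\]
We have $\gamma(g)\le Cg^{-3H/2}$, and so $\lambda\le C$. For $H<2/3$, $J=-\Cov(G,\gamma(G))$ is a positive constant because $\gamma$ is strictly decreasing. For $H=2/3$, $\E e^{-t^2G^{2H}/2}\asymp t^{-3/2}$ on $[1,\infty)$. In both cases $J\asymp\log\Lambda$ for large $N$. The estimator is
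\[
\hat\theta=\tilde\theta+\frac1{mJ}\sum_{j=1}^m\psi(U_j-\tilde\theta w_j).
\]

We first prove that
\begin{equation}\label{varscore}
\E\Big(\sum_{j=1}^m\psi(X_j)\Big)^2\le Cm\log\Lambda.
\end{equation}
Write $\psi(X_j)=\gamma_0(G_j)X_j+\zeta_j$, where $\gamma_0=\gamma-\lambda$ and $\zeta_j=\chi(X_j)-\gamma(G_j)X_j$. Since $\chi$ is odd, $\zeta_j$ consists of the Hermite components of $\chi(X_j)$ of order at least three, given the times. By Plancherel's theorem,
\[
\E[\chi(X_j)^2\mid S]\le G_j^{-H}\int\chi^2=\pi G_j^{-H}\log\Lambda.
\]
Therefore (\ref{mehler}) and (\ref{rho}) give $|\E\zeta_j\zeta_k|\le C(1+|j-k|)^{-3(2-2H)}\log\Lambda$, which is summable.

The term $\gamma(G_j)X_j$ is an orthogonal projection of $\chi(X_j)$, so $\E[\gamma_0(G_j)^2X_j^2]\le C\log\Lambda$. This handles the pairs with $|j-k|\le3$. For $|j-k|\ge4$, the distance between the two intervals is independent of $(G_j,G_k)$. By the choice of $\lambda$ we have $\E[G\gamma_0(G)]=0$, so the leading term in (\ref{cov}) contributes nothing. Using (\ref{gam}), we get
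\[
\big|\E[\gamma_0(G_j)\gamma_0(G_k)\sigma_{jk}]\big|\le C\big(\E[|\gamma_0(G)|G(1+G)]\big)^2|j-k|^{2H-3}\le C|j-k|^{2H-3}.
\]
This proves (\ref{varscore}). By (\ref{balance}), $(mJ)^{-1}\sum_j\psi(X_j)=O_P(\delta)$.

Next, $U_j-\tilde\theta w_j=X_j+y_j$ with $y_j=(\theta-\tilde\theta)w_j-bW_j$. By (\ref{pilotR}), both $\theta-\tilde\theta$ and $\max_{j\le m}|y_j|$ are $O_P(m^{-1/3})$. Also $\|\psi'\|_\infty+\|\psi''\|_\infty\le C\Lambda^{5/2}\le Cm^{1/8}$. Taylor's formula yields
\begin{equation}\label{taylor}
\hat\theta-\theta=\tilde\theta-\theta+\frac1{mJ}\sum_{j=1}^m\psi'(X_j)y_j+O_P(\delta+m^{-13/24}).
\end{equation}
Let $z_j$ be either $w_j$ or $W_j/\sqrt m$, and consider $m^{-1}\sum_j(\psi'(X_j)-J)z_j$. Its conditional mean given $S$ is an average of martingale differences, and is $O_P(m^{1/8-1/2})$. Its conditional variance is at most
\[
\|\psi'\|_\infty^2\,\max_jz_j^2\;m^{-2}\sum_{j,k}\rho_{jk}=O_P(m^{1/4+2H-2}).
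\]
So the average is $O_P(m^{-5/24})$. As $w_j=1+O(1/m)$ here, we obtain
\[
\frac1{mJ}\sum_{j=1}^m\psi'(X_j)y_j=(\theta-\tilde\theta)\big(1+O_P(m^{-5/24})\big)+O_P(\delta).
\]
Plugging this into (\ref{taylor}) gives $\hat\theta-\theta=O_P(\delta+m^{-13/24})=O_P(\delta)$.

\medskip\noindent\textbf{Renewal sampling case, $H>2/3$}\\
We locate the cusp at successively finer scales. For $0<h\le1$, let $\psi_h(x)=(x/h)e^{-x^2/2h^2}$. A Gaussian integration gives
\[
f_h(x):=\E\,\psi_h(x+X_1)=x\,\E\Big[\frac{h^2}{(h^2+G^{2H})^{3/2}}\exp\Big(-\frac{x^2}{2(h^2+G^{2H})}\Big)\Big].
\]
Put $J_h=f_h'(0)$. Restricting the expectation to $G\le h^{1/H}$ for the first bound, we have
\begin{equation}\label{fh}
J_h\ge C^{-1}h^{1/H-1},\qquad |f_h(x)/J_h-x|\le|x|^3/(2h^2).
\end{equation}
Define $F_h(\vartheta)=(mJ_h)^{-1}\sum_{j\le m}\psi_h(U_j-\vartheta w_j)$. For deterministic $\vartheta$, the argument of $\psi_h$ is $X_j+x_j$, where $x_j=(\theta-\vartheta)w_j-bW_j$ depends only on $G_0,\dots,G_{j-1}$.

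Uniformly in $x$, the variable $\psi_h(x+g^HZ)$ has second moment at most $Chg^{-H}$, and its Hermite coefficients of orders $0,\dots,Q$ are bounded by $CA_h(g)$, where $A_h(g)=\min(1,h^2g^{-2H})$. The second assertion follows from $|\psi_h|\le1$ and one integration by parts, since $\psi_h$ has a primitive whose $L^1$ norm is $\sqrt{2\pi}h^2$. As $2H>1$,
\[
\E[A_h(G)(1+G)^Q]\le Ch^{1/H}.
\]
Consider the sum $\sum_j[\psi_h(X_j+x_j)-f_h(x_j)]$. Its conditional mean given $S$ is a martingale, with second moment at most $Cmh^{1/H}\le Cmh$. We bound its expected conditional variance by (\ref{mehler}) and (\ref{rho}). The diagonal terms and the orders $q\ge Q$ contribute at most $Cmh$. The off-diagonal terms of order $1\le q<Q$ contribute at most $Cm^{2H}h^{2/H}$. By (\ref{fh}) and (\ref{balance}),
\begin{equation}\label{varcusp}
\E\Big(F_h(\vartheta)-\frac1{mJ_h}\sum_{j=1}^mf_h(x_j)\Big)^2\le Ch^2\big((\delta/h)^{2/H-1}+m^{2H-2}\big).
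\end{equation}

Now let $h=32s\le1$, $s\ge\delta$ and $|\vartheta-\theta|\le4s$. For large $N$, outside an event of probability at most $C(\delta/s)^2$, all the $x_j$ lie within $s/16$ of $\theta-\vartheta$. Then $|x_j|\le5s$, and (\ref{fh}) gives $|f_h(x_j)/J_h-x_j|\le s/16$. By (\ref{varcusp}) and Chebyshev's inequality,
\begin{equation}\label{good}
\PP\big(|F_{32s}(\vartheta)-(\theta-\vartheta)|>s/4\big)\le C\big((\delta/s)^{2/H-1}+m^{2H-2}\big).
\end{equation}

Let $\theta_5$ be a point of $2^{-5}\mathbb Z$ nearest to $\tilde\theta$. For $l=6,7,\dots$, as long as $s=2^{-l}\ge\delta$, let $\theta_l$ minimize $|F_{32s}|$ over the five points $\theta_{l-1}+\{0,\pm s,\pm2s\}$. The estimator $\hat\theta$ is the last $\theta_l$.

Call level $l$ good if the event in (\ref{good}) fails at every point of $s\mathbb Z$ within $4s$ of $\theta$. There are at most nine such points. Suppose that level $l$ is good and $|\theta_{l-1}-\theta|\le2s$. One of the five candidates is within $s/2$ of $\theta$, so $|F_{32s}(\theta_l)|\le3s/4$, and hence $|\theta_l-\theta|\le s$. By (\ref{pilotR}), $|\theta_5-\theta|\le2^{-5}$ with probability tending to one.

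Fix $K\ge1$. By (\ref{good}), all levels with $2^{-l}\ge K\delta$ are good outside an event of probability at most $C(K^{1-2/H}+m^{2H-2}\log N)$. At the last of them the error is at most $2K\delta$, and the later steps move the estimate by at most $4K\delta$ in total. Therefore $\hat\theta-\theta=O_P(\delta)$.
\end{proof}

\begin{thm}\label{lower}
Let $a\ne0$ and $a'=a(1+cr_N)$. Then
\[
\lim_{c\downarrow0}\limsup_{N\to\infty}\tv(\PP_a,\PP_{a'})=0.
\]
Consequently, for every $p<1/2$ there is $c>0$ such that, for all large $N$, every estimator $T_N$ computed from the record satisfies
\[
\max_{x\in\{a,a'\}}\PP_x\big(|T_N-x|\ge c|a|r_N/2\big)\ge p.
\]
\end{thm}

\begin{proof}
The second assertion follows from the first, because the two error probabilities of any test add up to at least $1-\tv$. Let $0<c\le1$.

\medskip\noindent\textbf{Jittered sampling case}\\
Reveal the times. Changing $a$ to $a'$ shifts each $U_i$ in (\ref{UJ}) by at most $CcN^Hr_N$. Since $\E G_i^{-p}$ is bounded for each $p<2$, Lemma \ref{shift} and Jensen's inequality give $\tv(\PP_a,\PP_{a'})\le Cc$.

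\medskip\noindent\textbf{Renewal sampling case}\\
The times cannot be revealed at once, as the two laws would then separate. We first deform time so that the two trends differ only near the end of the record. Put $L=cNr_N\le c\sqrt m$ and
\[
\Psi(s)=s+\frac Lm\min(s,m),\qquad \Phi(s)=\frac N{N+L}\Psi(s),\qquad \phi(s)=(1-s/m)_+.
\]
Then $\Phi$ is an increasing bijection of $[0,N]$. With $b'=a'N^{H-1}=b(N+L)/N$,
\begin{equation}\label{match}
b'(N-\Phi(s))=b(N-s)+bL\phi(s).
\end{equation}

\emph{Moving the times.} The points $\Phi(S_j)$ form a Poisson process on $[0,N]$. Its intensity is within $L/m$ of $1$ on an interval of length at most $2m$, and equals $1+L/N$ elsewhere. The squared Hellinger distance between Poisson processes with intensities $\lambda_1,\lambda_2$ is at most $\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$, which is at most $Cc^2$ here. By (\ref{UR}) and (\ref{match}), the rescaled record under $a'$ is therefore within $Cc$, in total variation, of
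\begin{equation}\label{moved}
\Big(b(N-S_j)+bL\phi(S_j)+B(\Phi(S_{j+1}\wedge N))-B(\Phi(S_j))\Big)_{j\le n}.
\end{equation}

\emph{Restoring the noise.} Reveal $S$, and let $\Sigma$, $\Sigma_\Psi$ and $\Sigma_\Phi$ be the covariance matrices of the increments of $B$, $B\circ\Psi$ and $B\circ\Phi$. By Lemma \ref{stretch}, all eigenvalues of $\Sigma^{-1}\Sigma_\Psi$ are $1+O(L/m)$. Since $\Psi$ is a translation on $[m,\infty)$, the matrix $\Sigma_\Psi-\Sigma$ has rank at most $2n_0$, where $n_0=\#\{j\ge1:S_j<m\}$. Also $\Sigma_\Phi=(1+L/N)^{-2H}\Sigma_\Psi$. Thus the eigenvalues $\mu_i$ of $\Sigma^{-1}\Sigma_\Phi$ tend uniformly to $1$, and the conditional Kullback--Leibler divergence is
\[
\frac12\sum_i(\mu_i-1-\log\mu_i)\le C\Big(\frac{nL^2}{N^2}+\frac{n_0L^2}{m^2}\Big).
\]
Its expectation is at most $Cc^2$. By Pinsker's inequality, (\ref{moved}) is within $Cc$ of $(U_j+bL\phi(S_j))_{j\le n}$, where $U$ is the rescaled record under $a$.

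\emph{Removing the shift.} We have $|bL|\le c|a|\delta$. With probability tending to one, $m\le S_{2m}$ and $S_{2m+1}\le N$, so only indices $j\le2m$ are shifted. If $H<1/2$, then $\E G^{-H/(1-H)}<\infty$. Revealing $S$, Lemma \ref{shift} bounds the remaining distance by $Cc\delta m^{1-H}+o(1)$, and (\ref{balance}) finishes the proof in this case.

Let $H\ge1/2$. We first make the shift deterministic. On the event above, $\phi(S_j)=\phi(j)=0$ for $j>2m$, while
\[
\max_{j\le2m}|bL|\,|\phi(S_j)-\phi(j)|\le\frac{|b|L}m\max_{j\le2m}|W_j|=O_P(N^{H-1})=O_P(1/m).
\]
Choose $1/2<p<1/(2H)$. Then $(\sum_{j\le2m}G_j^{-2H})^p\le\sum_{j\le2m}G_j^{-2Hp}=O_P(m)$, so that $\sum_{j\le2m}G_j^{-2H}=o_P(m^2)$. By Lemma \ref{shift} and bounded convergence, replacing $\phi(S_j)$ by $\phi(j)$ changes the law by $o(1)$.

For the deterministic shift the short gaps must stay hidden. Put
\begin{equation}\label{omega}
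\kappa=\max\Big(\frac14,\,2-\frac1H\Big),\qquad
\omega(\varepsilon)=\varepsilon^2\Big(1+\int_{\varepsilon\wedge1}^1y^{-2\kappa}dy\Big),\quad\varepsilon>0.
\end{equation}
As $\varepsilon\to0$, $\omega(\varepsilon)$ has order $\varepsilon^2$ if $H<2/3$, order $\varepsilon^2\log(1/\varepsilon)$ if $H=2/3$, and order $\varepsilon^{2/H-1}$ if $H>2/3$. The following lemma is proved in Appendix \ref{A2}.

\begin{lem}\label{key}
Let $H\ge1/2$, $|b|\le1$, and let $U$ be given by (\ref{UR}). Let $e_j$ be deterministic numbers with $|e_j|\le\varepsilon$, and $e_j=0$ for $j>m$. Then
\[
\tv\big((U_j)_{j\le n},(U_j+e_j)_{j\le n}\big)\le C\sqrt{m\,\omega(\varepsilon)}+3\PP(S_{m+2}>N).
\]
\end{lem}

Apply it with $e_j=bL\phi(j)$ and $\varepsilon=c|a|\delta$. By (\ref{balance}), $\limsup_Nm\,\omega(\varepsilon)\le Cc$. Collecting the three steps, we obtain $\limsup_N\tv(\PP_a,\PP_{a'})\le C\sqrt c$.
\end{proof}

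\begin{rem}
In the jittered case the lower bound was proved with the times revealed. So the loss of the time stamps does not change the optimal rate in that scheme.
\end{rem}

\begin{rem}
The theorems give the rate up to a constant factor, for known $H$ and known noise scale. We do not determine the optimal constants or treat adaptation to these parameters.
\end{rem}

\section{Comparison of the rates}\label{num}
Table \ref{tab} lists the exponent $e$ of the rate $N^{-e}$ for the three values of $H$ simulated in \cite{source}. The entries are computed from formulas, not from simulations. The local mean is (\ref{pilotR}) with the window that balances its two error terms, and its exponent is $(2-H)/(3-2H)$.

\begin{table}[h!]
\centering
\begin{tabular}{lccc}
\hline\hline
 & $H=0.55$ & $H=0.75$ & $H=0.95$\\ \hline
Least squares with the true times \cite{BTV} & 1 & 1 & 1\\
Jittered, no time stamps, optimal & 1.05 & 1.25 & 1.45\\
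Renewal, no time stamps, optimal & 0.775 & 0.886 & 0.982\\
Renewal, no time stamps, local mean & 0.763 & 0.833 & 0.955\\
Renewal, least squares with times $i/N$ & 0.5 & 0.5 & 0.5\\ \hline\hline
\end{tabular}
\caption{Rate exponents for different values of $H$.}\label{tab}
\end{table}

For the last row, regress the first $N$ responses on $i/N$. Since $\Cov(\tau_i,\tau_k)=(i\wedge k)/N^2$, and the noise contributes only $O(N^{-2})$, the variance is asymptotic to
\[
\frac{9a^2}N\int_0^1\!\!\int_0^1st\,(s\wedge t)\,ds\,dt=\frac{6a^2}{5N}
\]
for every $H$. For $a=2$ and $N=100$ this is a standard deviation of $0.219$. Table 2 of \cite{source} reports standard deviations close to $0.22$ for all three values of $H$. The value of $N$ is not stated there, so we only note the agreement.

\section{Appendix: Gaussian estimates}\label{A1}
Let $Z,Z'$ be jointly standard normal with correlation $\rho$. Let $f_q,g_q$ be the coefficients of $f,g$ in the orthonormal Hermite basis, so that $f_q=\E f^{(q)}(Z)/\sqrt{q!}$ for smooth $f$ with bounded derivatives. Mehler's formula and the Cauchy--Schwarz inequality give
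\begin{equation}\label{mehler}
\E f(Z)g(Z')=\sum_{q\ge0}\rho^qf_qg_q,\qquad \Big|\sum_{q\ge k}\rho^qf_qg_q\Big|\le|\rho|^k\big(\E f(Z)^2\,\E g(Z)^2\big)^{1/2}.
\end{equation}

Let $H>1/2$. The increments of $B$ over intervals of lengths $g,g'$ at distance $D>0$ have covariance $\sigma=H(2H-1)\int_0^g\int_0^{g'}(D+x+y)^{2H-2}dy\,dx$. Hence
\begin{equation}\label{cov}
0\le\sigma\le gg'D^{2H-2},\qquad |\sigma-H(2H-1)gg'D^{2H-2}|\le gg'(g+g')D^{2H-3}.
\end{equation}
In the renewal case, the distance $D_{jk}$ between the $j$th and $k$th intervals has the Gamma law with shape $|j-k|-1$, and is independent of $(G_j,G_k)$. For $p>0$ and $|j-k|\ge p+2$,
\begin{equation}\label{gam}
\E D_{jk}^{-p}=\frac{\Gamma(|j-k|-1-p)}{\Gamma(|j-k|-1)}\le C_p|j-k|^{-p}.
\end{equation}
Since $\rho_{jk}\le\min\{1,(G_jG_k)^{1-H}D_{jk}^{2H-2}\}$, it follows that for each integer $q\ge1$
\begin{equation}\label{rho}
\E[\rho_{jk}^q\mid G_j,G_k]\le C_q(1+G_j)^q(1+G_k)^q(1+|j-k|)^{-q(2-2H)}.
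\end{equation}

For any $H$ and a compactly supported step function $f$, put $\|f\|^2=\E(\int f\,dB)^2$. This is a constant multiple of $\int|\hat f(t)|^2|t|^{1-2H}dt$, and equals $\int f^2$ for $H=1/2$. For suitable constants $c_H>0$,
\begin{align}
\|f\|^2&=c_H\iint(f(x)-f(y))^2|x-y|^{2H-2}dx\,dy,&&H<1/2,\label{gag1}\\
\|f\|^2&=c_H\iint_{x<y}\Big(\int_x^yf\Big)^2(y-x)^{2H-4}dx\,dy,&&H>1/2.\label{gag2}
\end{align}
For (\ref{gag1}) see \cite[Proposition 3.4]{DPV}. Formula (\ref{gag2}) follows from Fubini's theorem, because the integral of $(y-x)^{2H-4}$ over the intervals $[x,y]$ containing $s$ and $t$ is a constant times $|t-s|^{2H-2}$.

\begin{lem}\label{shift}
Let $X$ be the vector of increments of $B$ over nonoverlapping intervals $I_j$ with lengths $g_j$. For every deterministic vector $v$,
\[
\tv(X,X+v)\le\begin{cases}
C\big(\sum_jv_j^2g_j^{-2H}\big)^{1/2},&H\ge1/2,\\[2pt]
C\big(\sum_j|v_j|^{1/(1-H)}g_j^{-H/(1-H)}\big)^{1-H},&H<1/2.
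\end{cases}
\]
\end{lem}
\begin{proof}
If $\Sigma$ is the covariance matrix, the distance is at most $(v^\top\Sigma^{-1}v)^{1/2}=\sup_f\sum_jv_jf_j/\|f\|$, the supremum being over $f=\sum_jf_j1_{I_j}$. For $H>1/2$, keeping in (\ref{gag2}) only the intervals contained in some $I_j$ gives $\|f\|^2\ge C^{-1}\sum_jf_j^2g_j^{2H}$. This also holds for $H=1/2$, and the Cauchy--Schwarz inequality gives the claim. For $H<1/2$, use the fractional Sobolev inequality $\|f\|_{L^{1/H}}\le C\|f\|$ \cite[Theorem 6.5]{DPV} and H\"older's inequality.
\end{proof}

\begin{lem}\label{stretch}
Let $\Psi(s)=s+\alpha\min(s,m)$ on $\mathbb R$, with $0\le\alpha\le1$. Then, for every compactly supported step function $f$,
\[
\big|\|f\circ\Psi^{-1}\|^2-\|f\|^2\big|\le C\alpha\|f\|^2.
\]
\end{lem}
\begin{proof}
All difference quotients of $\Psi$ lie in $[1,1+\alpha]$. For $H\le1/2$ it is enough to change variables in (\ref{gag1}) or in $\int f^2$. For $H>1/2$, the same change in (\ref{gag2}) gives $\|f\circ\Psi^{-1}\|=(1+O(\alpha))\|f\Psi'\|$, where $f\Psi'=f+\alpha f1_{(-\infty,m)}$. It remains to see that $\|f1_{(-\infty,m)}\|\le C\|f\|$. By translation we may take $m=0$. On the Fourier side, multiplication by this indicator is a linear combination of the identity and the Hilbert transform. The latter is bounded on $L^2(|t|^pdt)$ for $|p|<1$ \cite{Stein}, and we take $p=1-2H$.
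\end{proof}

\section{Appendix: Proof of Lemma \ref{key}}\label{A2}
We will reveal enough to split the record into independent triples, while keeping one short gap hidden in each. We start with one observation and then treat one triple. Throughout, $H\ge1/2$. By (\ref{omega}), $\omega(\varepsilon)\ge\varepsilon^2$ and
\begin{equation}\label{scale}
\omega(t\varepsilon)\le t^2\omega(\varepsilon),\qquad t\ge1.
\end{equation}

\begin{lem}\label{one}
Let $p$ be the density of the mixture $\int_0^1\mathcal N(\mu(t),v(t))\,\pi(t)\,dt$, where $\pi$ is a probability density and
\[
C^{-1}\le\pi(t)\le C,\qquad C^{-1}t^{2H}\le v(t)\le t^{2H},\qquad|\mu(t)|\le Ct^H.
\]
Then $\he^2(p,p(\cdot-e))\le C'\omega(\varepsilon)$ for $|e|\le\varepsilon$, where $C'$ depends only on $C$ and $H$.
\end{lem}
\begin{proof}
We may assume $\varepsilon\le1/2$. Let $p_t$ be the normal density with index $t$. From $(y-\mu)^2\ge y^2/2-\mu^2$ we get
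\[
|p_t'(y)|\le Ct^{-2H}e^{-y^2/8t^{2H}},\qquad p_t'(y)^2/p_t(y)\le Ct^{-3H}e^{-y^2/8t^{2H}}.
\]
The density $p$ is continuous, since $p_t\le Ct^{-H}$. It is bounded below on $[-1,1]$ by the contribution of $t\ge1/2$. For $0<|y|\le1$, integrating the first bound gives $|p'(y)|\le C|y|^{1/H-2}$ if $H>1/2$, and $|p'(y)|\le C\log(2/|y|)$ if $H=1/2$. Thus $g=(\sqrt p)'$ satisfies $|g(y)|\le C|y|^{-\kappa}$ on $[-1,1]$. By the Cauchy--Schwarz inequality and the second bound,
\[
\int_{|y|>1}g^2\le\int_0^1\int_{|y|>1}\frac{p_t'(y)^2}{p_t(y)}\,dy\,\pi(t)\,dt\le C.
\]
Write $g=g_1+g_2$ with $g_1=g1_{[-\varepsilon,\varepsilon]}$. Up to sign, the increment of $\sqrt p$ is the convolution of $g$ with the indicator of an interval of length $|e|$. Young's inequality gives
\[
\he(p,p(\cdot-e))\le\sqrt\varepsilon\,\|g_1\|_{L^1}+\varepsilon\|g_2\|_{L^2}\le C\varepsilon^{3/2-\kappa}+C\sqrt{\omega(\varepsilon)}.
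\]
Finally, $\varepsilon^{3-2\kappa}\le C\omega(\varepsilon)$, by restricting the integral in (\ref{omega}) to $[\varepsilon,2\varepsilon]$.
\end{proof}

Write $B(I)$ for the increment over an interval $I$. For $H>1/2$, (\ref{gag2}) gives the representation, familiar from models of network traffic \cite{KT},
\[
B(I)=\iint_{x<y}|I\cap[x,y]|\;\mathcal W(dx,dy),
\]
where $\mathcal W$ is a Gaussian white noise with control measure $c_H(y-x)^{2H-4}dx\,dy$. For an interval $K$, let $B_K$ be the part of this integral coming from $[x,y]\subset K$. For $H=1/2$, put $B_K(I)=B(I\cap K)$.

In both cases $B_K(I)=B_K(I\cap K)$, the variance of $B_K(K)$ is a positive constant times $|K|^{2H}$, and the construction is self-similar with index $H$. If the intervals $K_j$ do not overlap, then the processes $B_{K_j}$ and $B-\sum_jB_{K_j}$ are independent. We write $B^\circ=B_{[-1,1]}$.

\begin{lem}\label{three}
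Let $u$ be uniform on $(0,1/2)$ and independent of $B^\circ$. Let $\mu:(0,1/2)\to\mathbb R^3$ be deterministic, with $|\mu(u)|\le Mu$ for some $M\ge1$. Put
\[
\xi=\mu(u)+\big(B^\circ[-1,0],\,B^\circ[0,u],\,B^\circ[u,1]\big).
\]
Then $\he^2(\xi,\xi+(0,e,0))\le CM^{2H/(1-H)}\omega(\varepsilon)$ for $|e|\le\varepsilon$.
\end{lem}
\begin{proof}
As in Lemma \ref{shift}, the covariance matrix of $\xi$ given $u$ is at least $C^{-1}\operatorname{diag}(1,u^{2H},1)$. The kernels in the representation are nonnegative, so for intervals $I,I'\subset[-1,1]$ we have $\E B^\circ(I)^2\le|I|^{2H}$ and
\[
0\le\Cov(B^\circ(I),B^\circ(I'))\le\Cov(B(I),B[-1,1])\le C|I|.
\]
Let $z=(\xi_1,\xi_3)$. Given $u$, its mean has norm at most $Mu$, and its covariance with $\xi_2$ is $O(u)$. Its covariance matrix $\Gamma(u)$ has eigenvalues in $[C^{-1},C]$ and satisfies $\Gamma(u)=\Gamma(0)+O(u)$.

Reveal $z$, which the shift does not affect, and put $A=M+|z|$. By Gaussian regression, $\xi_2$ given $(z,u)$ is normal, with mean bounded by $CAu$ and variance in $[C^{-1}u^{2H},u^{2H}]$. By Bayes' formula, the density of $u$ given $z$ satisfies
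\[
|\log\pi(u\mid z)-\log\pi(0+\mid z)|\le CA^2u.
\]
Put $r=\frac12A^{-1/(1-H)}$. For $u\le r$ we have $Au\le u^H$, and also $A^2u\le1$ because $H\ge1/2$.

Now reveal whether $u\le r$. If so, the conditional law of $r^{-H}\xi_2$ satisfies the hypotheses of Lemma \ref{one} with $t=u/r$, and with constants depending only on $H$. By (\ref{scale}), the conditional value of $\he^2$ is at most $Cr^{-2H}\omega(\varepsilon)$. If $u>r$, reveal $u$ as well. We then compare two normal laws with common variance at least $C^{-1}r^{2H}$, and $\he^2\le Cr^{-2H}\varepsilon^2$. The lemma follows from $\E r^{-2H}\le CM^{2H/(1-H)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Split the shift according to the residue of $j$ modulo $3$. By the triangle inequality and translation invariance of $\tv$, it is enough to treat a shift supported on one residue class $\mathcal J\subset\{1,\dots,m\}$, and to prove the bound with $\PP(S_{m+2}>N)$ as the last term. We append the unshifted coordinate $U_0=\theta+X_0$, which can only increase the distance.

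\medskip\noindent\textbf{Reduction to independent triples}.
Reveal all the $S_k$ except $S_{j+1}$, $j\in\mathcal J$. The event that $S_{j+2}\le N$ for all $j\in\mathcal J$ is then known. Its complement contributes at most $\PP(S_{m+2}>N)$, so we work on this event, where $n$ is also known. The gaps $G_j$, $j\in\mathcal J$, are conditionally independent and uniform on $(0,\ell_j)$, where $\ell_j=G_j+G_{j+1}$. The numbers
\[
d_j=\min(1,G_{j-1},\ell_j)
\]
are known. Call $j$ \emph{short} if $G_j\le d_j/2$, and \emph{long} otherwise. Reveal which indices are short, and reveal $G_j$ for the long ones. Put
\[
K_j=[S_j-d_j,S_j+d_j]\ \text{ for short }j,\qquad K_j=[S_j,S_{j+1}]\ \text{ for long }j.
\]
These intervals are known, and they do not overlap because $K_j\subset[S_{j-1},S_{j+2}]$. Finally, reveal the process $R=B-\sum_{j\in\mathcal J}B_{K_j}$. Given the earlier information, it is independent of the $B_{K_j}$ and of the hidden gaps.

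Given everything revealed, the triples $(U_{j-1},U_j,U_{j+1})$, $j\in\mathcal J$, are independent, and all other coordinates are known. Let $\Delta_j$ be the conditional squared Hellinger distance between the $j$th triple and its shift. By subadditivity, it remains to show that $\E\Delta_j\le C\omega(\varepsilon)$.

\medskip\noindent\textbf{Long indices}.
Only $U_j$ is still random, and it is normal with variance proportional to $G_j^{2H}$. So $\Delta_j\le C\varepsilon^2G_j^{-2H}$. A long index satisfies $2G_j>\min(1,G_{j-1},G_{j+1})$, which has probability at most $6G_j$ given $G_j$. Therefore
\[
\E[\Delta_j;\,j\text{ long}]\le C\varepsilon^2\,\E G^{1-2H}\le C\varepsilon^2.
\]

\medskip\noindent\textbf{Short indices}.
Here $u=G_j/d_j$ is uniform on $(0,1/2)$. After subtracting a known vector and dividing by $d_j^H$, the triple has the form in Lemma \ref{three}, with
\[
\mu(u)=\big(0,\ \tilde R(u),\ -\tilde R(u)-bd_j^{1-H}u\big),\qquad \tilde R(u)=d_j^{-H}R[S_j,S_j+d_ju].
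\]
If $H=1/2$, then $\tilde R=0$. If $H>1/2$, self-similarity shows that, given the times, $\tilde R$ has the law of $u\mapsto\int_0^u\mathcal W(E_t)\,dt$, where
\[
E_t=\{(x,y):x<t<y,\ [x,y]\not\subset[-1,1]\},\qquad 0\le t\le1/2.
\]
All intervals in $E_t$ have length at least $1/2$. Hence $E_t$ has control measure at most $C\int_{1/2}^\infty l^{2H-3}dl<\infty$, and $E_t\triangle E_{t'}$ has control measure at most $C|t-t'|$. By Kolmogorov's criterion, the Gaussian process $\mathcal W(E_t)$ has a continuous version whose supremum has all moments. Thus $|\mu(u)|\le Mu$ for a revealed variable $M\ge1$ whose conditional moments, given the times, are bounded by constants.

Lemma \ref{three} and (\ref{scale}) give $\Delta_j\le CM^{2H/(1-H)}d_j^{-2H}\omega(\varepsilon)$. Given the times revealed first, $j$ is short with probability $d_j/(2\ell_j)$. Consequently,
\[
\E[\Delta_j;\,j\text{ short}]\le C\omega(\varepsilon)\,\E\frac{d_j^{1-2H}}{\ell_j}
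\le C\omega(\varepsilon)\,\E\frac{1+G_{j-1}^{1-2H}+\ell_j^{1-2H}}{\ell_j}.
\]
The last expectation is finite, because $H<1$ and $\ell_j$ is a Gamma variable with shape $2$, independent of the exponential variable $G_{j-1}$. This completes the proof.
\end{proof}

\end{document}
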